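\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
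\newcommand{\rI}{\mathrm{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Zeroth-Order Optimization Finds Flat Minima\\ Quadratically Faster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods optimize a smoothed loss and therefore prefer minimizers whose Hessian has a small trace. For convex and sufficiently smooth functions on $\bR^d$, Zhang et al.\ (2025) showed that $\cO(d^4/\epsilon^2)$ function values give an excess trace of $\epsilon$ and an excess loss of $\cO(\epsilon/d^2)$. For the same class of functions, we give an accelerated method that uses $\tO(d^2/\epsilon)$ function values and has excess loss $\cO(\epsilon^2/d^2)$. We prove that every randomized algorithm needs $\Omega(d^2/\max\{1,\epsilon\})$ function values. Up to logarithms, the method is thus optimal for $1\lesssim\epsilon\lesssim d$, and its dependence on $d$ is optimal for each fixed $\epsilon$. We also determine the rate of the unmodified two-point method, which is $\Theta(d^3/\epsilon^2)$.
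\end{abstract}

\section{Introduction}

Optimization from loss values alone is used when a model is a black box, or when backpropagation does not fit in memory, as in the fine-tuning of large language models \cite{malladi}. The losses in such problems usually have many minimizers. One then wants to know which of them a zeroth-order method selects, and how many evaluations the selection takes.

Consider the problem $\min_{x\in\bR^d}f(x)$. The basic method (Algorithm \ref{algo:zo}) moves along the two-point estimator \cite{ns}
\begin{equation*}
g_\lambda(x,u):=\frac{f(x+\lambda u)-f(x-\lambda u)}{2\lambda}\,u,\qquad u\sim\cN(0,\rI_d),
\end{equation*}
whose mean is the gradient of $f_\lambda(x):=\bE[f(x+\lambda u)]$. Up to terms of order $\lambda^4$, the function $f_\lambda$ equals
\begin{equation*}
F_\lambda(x):=f(x)+\frac{\lambda^2}{2}h(x),\qquad\text{where }h(x):=\tr(\nabla^2f(x)).
\end{equation*}
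Zhang, Li, Thekumparampil, Oh, Muehlebach, and He \cite{source} turned this expansion into a complexity bound. They call a minimizer of $f$ flat if no other minimizer has a smaller $h$. A point is an $(\epsilon_1,\epsilon_2)$-approximate flat minimum if it exceeds a flat minimum by at most $\epsilon_1$ in loss and $\epsilon_2$ in trace. For convex $f$ with Lipschitz derivatives of orders one to three, they proved that Algorithm \ref{algo:zo} reaches accuracy $(\cO(\epsilon/d^2),\epsilon)$ in expectation after $\cO(d^4/\epsilon^2)$ iterations. They asked whether a modified method can be faster. As far as we know, their bound has not been improved, and no lower bound has been given.

We improve both the analysis and the method, and we prove lower bounds for each. Table \ref{tab:rates} collects the results. Since $h$ can be of order $d$, the problem is nontrivial for all $\epsilon\lesssim d$.

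$\bullet$ Algorithm \ref{algo:zo} reaches excess trace $\epsilon$ in $\cO(d^3/\epsilon^2)$ iterations, and a suitable $\lambda$ makes its excess loss $\cO(\epsilon^2/d^2)$ (Corollary \ref{cor:plain}). This iteration count is tight in both $d$ and $\epsilon$ (Proposition \ref{prop:slow}).

$\bullet$ Our main result is an accelerated method that finds an $(\cO(\epsilon^2/d^2),\epsilon)$-approximate flat minimum with $\tO(d^2/\epsilon)$ function values (Theorem \ref{thm:fast}). Up to logarithms, this is the square root of the previous bound. The proof uses convexity to show that smoothing produces little noise in directions of low curvature.

$\bullet$ Every adaptive randomized algorithm needs $\Omega(d^2/\max\{1,\epsilon\})$ exact function values, even if nothing is required of the loss (Theorem \ref{thm:lower}). The optimal dependence on $\epsilon$ as $\epsilon\to0$ remains open (Remark \ref{rmk:open}).

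\begin{table}[t]
\centering
\caption{Function values needed for excess trace $\epsilon$. The smoothness constants and the initial distance are treated as constants.}
\vspace{0.5em}
\begin{tabular}{llll}
\toprule
Method & Reference & Excess loss & Function values\\
\midrule
Algorithm \ref{algo:zo} & \cite{source} & $\cO(\epsilon/d^2)$ & $\cO(d^4/\epsilon^2)$\\
Algorithm \ref{algo:zo}, explicit $\lambda$ & Corollary \ref{cor:plain}$(a)$ & $\cO(\epsilon/d)$ & $\cO(d^3/\epsilon^2)$\\
Algorithm \ref{algo:zo}, tuned $\lambda$ & Corollary \ref{cor:plain}$(b)$ & $\cO(\epsilon^2/d^2)$ & $\cO(d^3/\epsilon^2)$\\
Algorithm \ref{algo:fast} with bisection & Theorem \ref{thm:fast} & $\cO(\epsilon^2/d^2)$ & $\tO(d^2/\epsilon)$\\
\midrule
Algorithm \ref{algo:zo}, any $\lambda$ & Proposition \ref{prop:slow} & at most $1$ & $\Omega(d^3/\epsilon^2)$\\
Any algorithm & Theorem \ref{thm:lower} & arbitrary & $\Omega(d^2/\max\{1,\epsilon\})$\\
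\bottomrule
\end{tabular}
\label{tab:rates}
\end{table}

\paragraph{Notation.}
Throughout, $d\ge2$ and $D:=d+2$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. For symmetric forms, this norm is attained at equal arguments by Banach's theorem, so it agrees with the norm in \cite{source}. We write $\norm{v}_A^2:=v^\top Av$ and $t_+:=\max\{t,0\}$. The Bregman divergence of a function $p$ is $B_p(y,x):=p(y)-p(x)-\ip{\nabla p(x)}{y-x}$. The symmetrized shift of $f$ by $s\in\bR^d$ is
\[
\Phi_s(x):=\tfrac12\big(f(x+s)+f(x-s)\big).
\]
The notation $\tO$ hides factors polylogarithmic in the problem parameters.

\subsection{Related Works}

\textbf{Zeroth-Order Optimization.}
The classical analysis of Gaussian smoothing is due to Nesterov and Spokoiny \cite{ns}. Akhavan et al.\ \cite{akhavan} bounded second moments of two-point estimators by Poincar\'e inequalities, a device that we also use; see also \cite{akiyama}. Recent lower bounds for exact function values \cite{zhanglower,wulower} concern the minimization of the loss. In our hard instances a minimizer is known in advance, and the only difficulty is to find a flat one. The argument is closer to lower bounds for trace estimation \cite{wimmer}.

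\textbf{Flat Minima.}
The closest work is \cite{source}, from which we take the definitions, the function $F_\lambda$, and the passage from $F_\lambda$ to the trace. Ahn et al.\ \cite{ahn} studied a local notion of flatness for gradient methods. Zhang, Li, and Ju \cite{nso} used the estimator $\nabla\Phi_s$ to regularize the Hessian. Bruno and Lim \cite{bruno} minimized $F_\lambda$ for nonconvex losses by zeroth-order Langevin dynamics, with bounds exponential in the inverse temperature. Song et al.\ \cite{song} showed that large stepsizes also regularize the trace in zeroth-order methods. These works do not improve the convex rate of \cite{source}.

\textbf{Accelerated Stochastic Methods.}
Algorithm \ref{algo:fast} combines known devices: control variates at an anchor with a sampled mean \cite{svrg,frostig}, minibatch proximal steps \cite{mbprox,wangzhang}, contracting proximal steps \cite{doikov}, recursive regularization \cite{allenzhu}, and sliding under Hessian similarity \cite{kovalev}. Our contribution there lies in the two noise estimates (Lemmas \ref{lm:tilt} and \ref{lm:noise}) that allow small batches. Bisection has been used for convex simple bilevel problems \cite{wangbisect,fcbio}. Those results do not apply directly, since $h$ need not be convex.

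\begin{algorithm}[t]
\caption{The Two-Point Method \cite{ns,source}}
\label{algo:zo}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\bR^d$, $T\ge1$, $\eta>0$, $\lambda>0$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $u_t\sim\cN(0,\rI_d)$ and set $x_{t+1}\gets x_t-\eta\,g_\lambda(x_t,u_t)$.
\ENDFOR
\ENSURE $x_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Warm-up: A Speed Limit for Implicit Regularization}
\label{sec:warm}

We first ask how fast Algorithm \ref{algo:zo} could possibly be. A bump of height $\delta^2$ and width $\sqrt\delta$ has bounded fourth derivatives, yet it changes the trace by about $d\delta$. If the bump is stretched to unit length along one axis, the force along that axis is only of order $\delta^2$, however the function is smoothed.

\begin{example}
\label{exp:slow}
Let $0<\delta\le1/2$ and $q(v)=\norm{v}^2/2+e^{-\norm{v}^2/2}$. For $x=(z,y)\in\bR\times\bR^{d-1}$, define
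\[
f(x)=\tfrac12\norm{y}^2+\delta^2q\big(z,\,y/\sqrt\delta\big).
\]
This function is convex, its gradient is $2$-Lipschitz, and its third derivative is $3$-Lipschitz. Its only minimizer is the origin, and $h(x)\ge h(0)$ everywhere.
\end{example}

\begin{proposition}
\label{prop:slow}
Run Algorithm \ref{algo:zo} on Example \ref{exp:slow} from $x_0=(1,0)$, with any $\lambda>0$, any $\eta\le1/(4D)$, and $T\le D/(20\delta^2)$. Then $h(x_\tau)-h(0)>(d-1)\delta/9$ with probability at least $3/4$. In particular, for $\epsilon\le(d-1)/24$ and $\delta=12\epsilon/(d-1)$, the guarantee $\bE[h(x_\tau)]-h(0)\le\epsilon$ requires
\[
T>\frac{(d-1)^3}{2880\,\epsilon^2}.
\]
\end{proposition}

Appendix \ref{app:warm} verifies the example and the proposition. A larger stepsize cannot work on the whole class of functions with $8$-Lipschitz gradient. Indeed, on $f(x)=4\norm{x}^2$ we have $\bE\norm{x_{t+1}}^2=(1-16\eta+64D\eta^2)\bE\norm{x_t}^2$, so the expected loss never decreases when $\eta\ge1/(4D)$. Thus $d^3/\epsilon^2$ is a limit for Algorithm \ref{algo:zo}, even if $\lambda$ is tuned to $f$. The next section attains this limit and then passes it with a different method.

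\section{Sharper Complexity for Finding Flat Minima}
\label{sec:main}

We work with the solution concept of \cite{source}.

\begin{definition}[Flat and Approximate Flat Minima]
Let $f^*:=\min f$. A flat minimum is a point $x^*$ that minimizes $h$ over $\argmin f$, and we set $h^*:=h(x^*)$. A point $\hat x$ is an $(\epsilon_1,\epsilon_2)$-approximate flat minimum if $f(\hat x)-f^*\le\epsilon_1$ and $h(\hat x)-h^*\le\epsilon_2$.
\end{definition}

\begin{assumption}[Smoothness]
\label{asp:smooth}
The function $f$ is of class $C^3$, $\nabla f$ is $L_1$-Lipschitz, and $\nabla^3f$ is $L_3$-Lipschitz.
\end{assumption}

\begin{assumption}[Convexity]
\label{asp:convex}
The function $f$ is convex and has a flat minimum $x^*$ with $\norm{x_0-x^*}\le R$.
\end{assumption}

Both assumptions are in force from now on. They imply that the Hessian is $\sqrt{L_1L_3}$-Lipschitz (Lemma \ref{lm:taylor}), so the second-order assumption of \cite{source} need not be made. We take
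\[
0<\epsilon\le d\min\{L_1,L_3R^2\}.
\]
This is harmless: $0\le h\le L_1d$ always holds, and $R$ may be enlarged.

\subsection{Convergence Analysis}

In \cite{source}, the second moment of $g_\lambda$ is computed from a Taylor expansion, with a residual of order $\lambda^4d^4$. Integration by parts saves a factor of $d$.

\begin{lemma}
\label{lm:moment}
For all $x\in\bR^d$ and $\lambda>0$, we have $\abs{f_\lambda(x)-F_\lambda(x)}\le L_3\lambda^4D^2/24$ and
\[
\bE\norm{g_\lambda(x,u)}^2\le2D\,\bE\norm{\nabla\Phi_{\lambda u}(x)}^2\le2D\norm{\nabla f_\lambda(x)}^2+\tfrac12L_1L_3\lambda^4D^3.
\]
\end{lemma}

We combine this with a potential that measures the distance to a sublevel set of $f_\lambda$.

\begin{theorem}
\label{thm:plain}
For every $\lambda>0$, $\eta\le1/(2DL_1)$, and $z\in\bR^d$, Algorithm \ref{algo:zo} satisfies
\[
\bE\big[(F_\lambda(x_\tau)-F_\lambda(z))_+\big]\le\frac{\norm{x_0-z}^2+(2/L_1)(f_\lambda(x_0)-\inf f_\lambda)}{2\eta T}+\frac{L_3}{3}\lambda^4D^2.
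\]
For $z=x^*$, the numerator is at most $2R^2+\lambda^2d$.
\end{theorem}

A bound on $F_\lambda$ controls the loss only up to $\lambda^2h^*/2$, because the method may accept a higher loss in exchange for a trace below $h^*$. When that happens, $\lambda$ can be reduced. The next lemma does so by bisection. Set
\begin{equation}
\label{eq:params}
\bar\lambda^2:=\frac{\epsilon}{45L_3D^2},\qquad
\Delta:=\frac{\bar\lambda^2\epsilon}{9}=5L_3\bar\lambda^4D^2,\qquad
J:=\Big\lceil\log_2\frac{5L_1d}{\epsilon}\Big\rceil,\qquad
k_\epsilon:=2+\lceil\log_2J\rceil,
\end{equation}
and let $\lambda_j^2:=2^{-j}\bar\lambda^2$ for $0\le j\le J$.

\begin{lemma}
\label{lm:bisect}
Suppose that a routine, called with $j$, returns $x^j$ such that $F_{\lambda_j}(x^j)\le F_{\lambda_j}(x^*)+\Delta$. From at most $k_\epsilon$ calls with distinct indices, and the values $f(x^j)$, one can compute an $(\epsilon^2/(100L_3D^2),\,\epsilon)$-approximate flat minimum. Neither $f^*$ nor $h^*$ needs to be known.
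\end{lemma}

\begin{corollary}[Iteration Complexity of the Two-Point Method]
\label{cor:plain}
Let $\eta=1/(2DL_1)$, $\lambda_\epsilon^2=\epsilon/(L_3D^2)$, and $T\ge18L_1L_3R^2D^3/\epsilon^2$.

$(a)$ With $\lambda=\lambda_\epsilon$, we have $\bE[(h(x_\tau)-h^*)_+]\le\epsilon$ and $\bE[f(x_\tau)-f^*]\le\epsilon(\epsilon+h^*)/(2L_3D^2)$.

$(b)$ For some $\lambda\in(0,\lambda_\epsilon]$, which depends on the instance and on $T$, we have $\bE[h(x_\tau)-h^*]\le\epsilon$ and $\bE[f(x_\tau)-f^*]\le\epsilon^2/(2L_3D^2)$.

$(c)$ Lemma \ref{lm:bisect}, applied to runs of length $\lceil20k_\epsilon DL_1R^2/\Delta\rceil$, returns an $(\epsilon^2/(100L_3D^2),\epsilon)$-approximate flat minimum with probability at least $3/4$. It uses $\cO(k_\epsilon^2L_1L_3R^2d^3/\epsilon^2)$ function values.
\end{corollary}

The proofs are in Appendix \ref{app:plain}. By part $(c)$, tuning $\lambda$ costs only a squared doubly logarithmic factor.

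\begin{remark}
The excess trace can be negative, so a bound on its mean does not by itself make a good output likely. The positive part in Theorem \ref{thm:plain} permits the use of Markov's inequality.
\end{remark}

\begin{remark}
The bound in \cite{source} measures the initial distance to a minimizer $x_F^*$ of $F_\lambda$. Theorem \ref{thm:plain} covers this choice too. In their range of $\lambda$, they show that $\nabla F_\lambda$ is $2L_1$-Lipschitz. Hence $f_\lambda(x_0)-\inf f_\lambda\le L_1\norm{x_0-x_F^*}^2+L_3\lambda^4D^2/12$. For $\eta=1/(2DL_1)$ and $T\ge D$, we obtain
\[
\bE[F_\lambda(x_\tau)-\min F_\lambda]\le\frac{3DL_1\norm{x_0-x_F^*}^2}{T}+\frac{L_3}{2}\lambda^4D^2.
\]
Their terms of order $\lambda^4d^3$ and $\lambda^6d^4$ are no longer present.
\end{remark}

\subsection{Acceleration}

Lemma \ref{lm:bisect} asks for accuracy $\Delta\asymp\epsilon^2/d^2$ on a smoothed loss. With exact gradients of that loss, an accelerated method would take $\cO(d/\epsilon)$ steps. However, a sampled gradient $\nabla\Phi_s$ can have variance of order $\Delta$. The usual stochastic bound then requires $1/\Delta$ samples at $\cO(d)$ function values each, which is again $d^3/\epsilon^2$. To do better, we use information about the directions of the noise. One source of it is the following inequality.

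\begin{lemma}
\label{lm:breg}
For all $x,y\in\bR^d$, $\ \norm{\nabla^2f(x)(y-x)}^2\le(4L_1+2L_3\norm{y-x}^2)\,B_f(y,x)$.
\end{lemma}

By the Poincar\'e inequality, the left side controls the variance of a sampled gradient in the direction $y-x$. The noise is therefore small along segments on which the loss is nearly affine. This lets us estimate the gradient at an anchor point from $\tO(d/\epsilon)$ samples. After the anchor is used as a control variate, the remaining noise is small in a norm defined by the local Hessian. Proximal steps adapt to that norm without computing it.

To state the method, replace $f$ by $x\mapsto f(x_0+2Rx)/(16L_3R^4)$. In these units $L_3=1$, the gradient is $L$-Lipschitz, and $x^*\in K$, where
\begin{equation}
\label{eq:units}
L:=\frac{L_1}{4L_3R^2},\qquad K:=\{x:\norm{x}\le\tfrac12\},\qquad r:=\frac{\lambda\sqrt d}{2R}\le\bar r:=\frac{\bar\lambda\sqrt d}{2R}\le\frac12.
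\end{equation}
All shifts $s,s_i$ are independent and uniform on the sphere of radius $r$. Algorithm \ref{algo:fast} minimizes $\Phi:=\bE[\Phi_s]$ over $K$. It uses $M:=\lceil C\log^2(2+L+1/\bar r)\rceil$, where $C$ is a large absolute constant.

\begin{algorithm}[t]
\caption{Accelerated Minimization of the Smoothed Loss, in the Units of Eq.~\eqref{eq:units}}
\label{algo:fast}
\begin{algorithmic}[1]
\REQUIRE $L$ and $0<r\le\bar r$. Set $w\gets0$ and $S\gets\max\{0,\lceil\log_2(L^{1/4}/\bar r)\rceil\}$.
\FOR{stages $\ell=2^S\bar r,\,2^{S-1}\bar r,\dots,2\bar r$}
\STATE $n\gets\lceil\log_2(2+2/\ell)\rceil$, \ $m\gets\lceil M^2(1+L)/\ell^2\rceil$, \ $\hat g\gets\frac1m\sum_{i=1}^m\nabla\Phi_{s_i}(w)$, \ $c_0\gets w$.
\FOR{rounds $j=0,\dots,n-1$}
\STATE $\alpha_j\gets2^j\ell^4/(200n)$, \ $\sigma_j\gets4^{-j}\alpha_j/8$, \ $\theta\gets\min\{1,\sqrt{\alpha_j}/(2\ell)\}$.
\STATE $N\gets\lceil M/\theta\rceil$, \ $b\gets\lceil M^4\ell^4/(\theta\sigma_j)\rceil$, \ $y_0\gets c_j$, \ $z_0\gets c_j$.
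\STATE Let $\psi_j(x)=\sum_{i\le j}\frac{\alpha_i}{2}\norm{x-c_i}^2$ and $K_j=\{x\in K:\norm{x-c_j}\le2^{-j}\}$.
\FOR{$k=0,\dots,N-1$}
\STATE Draw $b$ fresh shifts and let $\hat\Phi(x)=\frac1b\sum_{i=1}^b\big[\Phi_{s_i}(x)-\ip{\nabla\Phi_{s_i}(w)-\hat g}{x}\big]$.
\STATE Using Lemma \ref{lm:solver}, compute $z_{k+1}\in K_j$ close to
\[
z^+=\argmin_{z\in K_j}\ \hat\Phi\big((1-\theta)y_k+\theta z\big)+\theta\psi_j(z)+\tfrac12(1-\theta)\alpha_j\norm{z-z_k}^2.
\]
\STATE $y_{k+1}\gets(1-\theta)y_k+\theta z_{k+1}$.
\ENDFOR
\STATE $c_{j+1}\gets y_N$.
\ENDFOR
\STATE $w\gets c_n$.
\ENDFOR
\ENSURE $w$. All gradients of $f$ are replaced by finite differences, as in Lemma \ref{lm:solver}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accelerated Complexity for Finding Flat Minima]
\label{thm:fast}
Let $0<\beta\le1/2$. Independent runs of Algorithm \ref{algo:fast}, combined through Lemma \ref{lm:bisect}, return a point $\hat x$ such that, with probability at least $1-\beta$,
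\[
f(\hat x)-f^*\le\frac{\epsilon^2}{100L_3D^2},\qquad h(\hat x)-h^*\le\epsilon.
\]
The number of function values used is
\[
\tO\Big((L_1+L_3R^2)\,\frac{d^2}{\epsilon}\,\log\frac1\beta\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:fast}.

\begin{remark}
The output always satisfies $\norm{\hat x-x_0}\le R$, so its excess loss and trace never exceed $2L_1R^2$ and $L_1d$. An inverse polynomial $\beta$ therefore gives both bounds in expectation, up to a factor of two. For $\epsilon\le1$, Theorem \ref{thm:fast} thus improves on \cite{source} in the power of $d$, the power of $\epsilon$, and the excess loss at once.
\end{remark}

\subsection{Lower Bound}

The last result applies to all methods. Queries may be adaptive, randomized, and located anywhere in $\bR^d$, and they are answered exactly.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds for $d\ge C_0$ and $0<\epsilon\le c_0d$. Consider the functions satisfying Assumptions \ref{asp:smooth} and \ref{asp:convex} with $L_1=L_3=C_0$, $x_0=0$, and $R=1$. Suppose that an algorithm, on each of them, returns $\hat x$ with $h(\hat x)-h^*\le\epsilon$ with probability at least $1/2$. Then it uses at least $c_0d^2/\max\{1,\epsilon\}$ function values in the worst case.
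\end{theorem}

In the proof (Appendix \ref{app:lower}), the position of the flat minimum encodes the partial trace of a random third-order tensor. Each function value reveals one rank-one measurement of that tensor.

\begin{remark}
\label{rmk:open}
Theorems \ref{thm:fast} and \ref{thm:lower} match up to logarithms for $1\lesssim\epsilon\lesssim d$. For smaller $\epsilon$ they differ by a factor $1/\epsilon$, and $d^2/\epsilon$ cannot be optimal for $\epsilon\ll1/d$. The reason is that cutting-plane methods minimize a convex function with $\tO(d^2)$ evaluations \cite{lsv}. Applied to the surrogate in Eq.~\eqref{eq:G}, they use $\tO(d^3)$ values of $f$.
\end{remark}

\section{Conclusion}

For convex and sufficiently smooth losses, the two-point method needs $\Theta(d^3/\epsilon^2)$ function values to bring the trace of the Hessian within $\epsilon$ of its value at a flat minimum. An accelerated method needs $\tO(d^2/\epsilon)$, and no method can improve on this by more than logarithms when $\epsilon\gtrsim1$.

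These results are theoretical. Algorithm \ref{algo:fast} needs $L_1$, $L_3$, $R$, and exact function values, and its logarithmic factors are large. A single-loop method with the same rate would be more useful in practice. The optimal complexity for $\epsilon\ll1$ and the case of noisy evaluations remain open.

\appendix

\section{Missing Proofs from Section \ref{sec:warm}}
\label{app:warm}

\begin{proof}[Verification of Example \ref{exp:slow}]
Let $p(v)=e^{-\norm{v}^2/2}$. Then $\nabla q=(1-p)v$ and $\nabla^2q=(1-p)\rI+p\,vv^\top$. Thus $q$ is convex, its only minimizer is $0$, and $\norm{\nabla^2q}\le1+2e^{-3/2}<2$. It follows that $0\preceq\nabla^2f\preceq2\rI$. The fourth derivative of $p$ along a unit vector is at most $\sup_t\abs{t^4-6t^2+3}e^{-t^2/2}=3$ in absolute value, so $\norm{\nabla^4f}\le3$. Since $\nabla^2q(0)=0$ and $\nabla^2q\succeq(1-p)\rI$,
\begin{equation}
\label{eq:excess}
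h(z,y)-h(0)\ge(d-1)\,\delta\,(1-e^{-z^2/2}).
\end{equation}
The right side is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $\gamma_t=\nabla f_\lambda(x_t)$ and $d_t=\norm{x_t-x_0}$. The function $f_\lambda$ is even in $y$, and $\norm{\nabla p}\le1$. Hence $\norm{\gamma_0}\le2\delta^2$. Cocoercivity gives
\[
-2\ip{\gamma_t}{x_t-x_0}\le-\norm{\gamma_t-\gamma_0}^2+4\delta^2d_t\le-\norm{\gamma_t-\gamma_0}^2+2\delta^2(1+d_t^2).
\]
The function $f$ is a quadratic plus a $\delta^{3/2}$-Lipschitz term, and the quadratic contributes no randomness to $\nabla\Phi_{\lambda u}(x_t)$. So the total variance of this vector is at most $\delta^3$. The first moment inequality of Lemma \ref{lm:moment} and $2D\eta\le1/2$ yield
\[
\eta\,\bE_u\norm{g_\lambda(x_t,u)}^2\le\tfrac12\big(\norm{\gamma_t}^2+\delta^3\big)\le\norm{\gamma_t-\gamma_0}^2+4\delta^4+\tfrac12\delta^3\le\norm{\gamma_t-\gamma_0}^2+2\delta^2.
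\]
Together, these give $1+\bE d_{t+1}^2\le(1+4\eta\delta^2)(1+\bE d_t^2)$. For $t\le T$ we conclude that $\bE d_t^2\le e^{1/20}-1<1/16$. By Markov's inequality, the first coordinate of $x_\tau$ is at least $1/2$ with probability at least $3/4$. The first claim follows from Eq.~\eqref{eq:excess} and $1-e^{-1/8}>1/9$. As the excess trace is nonnegative, its mean exceeds $(d-1)\delta/12$, which gives the second claim.
\end{proof}

\section{Missing Proofs from Section \ref{sec:main}}

We use the following standard results.

\begin{fact}[Poincar\'e inequalities \cite{bgl}]
\label{fct:poincare}
Let $\varphi\in C^1(\bR^d)$. If $u\sim\cN(0,\rI_d)$, then $\Var\varphi(u)\le\bE\norm{\nabla\varphi(u)}^2$. If $s$ is uniform on the sphere of radius $r$, then $\Var\varphi(s)\le\frac{r^2}{d-1}\bE\norm{\nabla\varphi(s)}^2$.
\end{fact}

\begin{fact}[Hypercontractivity \cite{janson}]
\label{fct:hyper}
A real polynomial $P$ of degree at most two in a Gaussian vector satisfies $(\bE P^4)^{1/2}\le9\,\bE P^2$.
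\end{fact}

\begin{fact}[Accelerated gradient method \cite{nesterov}]
\label{fct:agd}
Consider a $\rho$-strongly convex function with $L'$-Lipschitz gradient, minimized over a closed convex set. From a feasible start, the projected accelerated gradient method reduces the optimality gap by a factor $\nu$ in $\cO(\sqrt{L'/\rho}\,\log(2/\nu))$ steps. Each step consists of one gradient, one projection, and fixed linear combinations.
\end{fact}

\subsection{Supporting Lemmas}

Bounds like $(b)$ and $(c)$ below are familiar from third-order methods \cite{tensor}.

\begin{lemma}
\label{lm:taylor}
For all $x,s\in\bR^d$, the following hold.

$(a)$ The symmetrized shift satisfies
\begin{gather*}
\abs{\Phi_s(x)-f(x)-\tfrac12s^\top\nabla^2f(x)s}\le\tfrac{L_3}{24}\norm{s}^4,\\
\norm{\nabla\Phi_s(x)-\nabla f(x)-\tfrac12\nabla^3f(x)[s,s]}\le\tfrac{L_3}{6}\norm{s}^3,\qquad
\norm{\nabla^2\Phi_s(x)-\nabla^2f(x)}\le\tfrac{L_3}{2}\norm{s}^2.
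\end{gather*}

$(b)$ $\nabla^2f(x+s)\preceq2\nabla^2f(x)+L_3\norm{s}^2\rI$.

$(c)$ $\norm{\nabla^3f(x)}\le\sqrt{L_1L_3}$, and hence $\norm{\nabla\Phi_s(x)-\nabla f(x)}\le\frac12\sqrt{L_1L_3}\norm{s}^2$.
\end{lemma}

\begin{proof}
Part $(a)$ is Taylor's theorem, with the odd terms cancelling. Part $(b)$ follows from the last bound in $(a)$ and $\nabla^2f(x-s)\succeq0$. For a unit vector $v$ and $t>0$,
\[
2t\norm{\nabla^3f(x)[v]}\le\norm{\nabla^2f(x+tv)-\nabla^2f(x-tv)}+L_3t^2\le L_1+L_3t^2.
\]
The choice $t=\sqrt{L_1/L_3}$ proves $(c)$.
\end{proof}

\begin{lemma}
\label{lm:hyper}
Let $Q(s)=Q_0+Q_2[s,s]$ take values in a Euclidean space, where $Q_2$ is bilinear. If $s$ is uniform on the sphere of radius $r$, then $(\bE\norm{Q(s)}^2)^{1/2}\le9\,\bE\norm{Q(s)}$.
\end{lemma}

\begin{proof}
Let $u\sim\cN(0,\rI_d)$, $P(u)=\norm{u}^2Q_0+r^2Q_2[u,u]$, and $X=\norm{P(u)}$. By Minkowski's inequality and Fact \ref{fct:hyper}, $(\bE X^4)^{1/2}\le\sum_i(\bE P_i^4)^{1/2}\le9\,\bE X^2$. H\"older's inequality $\bE X^2\le(\bE X)^{2/3}(\bE X^4)^{1/3}$ then gives $(\bE X^2)^{1/2}\le9\,\bE X$. Finally, $X=\norm{u}^2\norm{Q(s)}$, where $s=ru/\norm{u}$ is independent of $\norm{u}$, and $(\bE\norm{u}^4)^{1/2}\ge\bE\norm{u}^2$.
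\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:breg}]
Let $v=y-x$ and $\phi(s)=B_f(y+s,x+s)\ge0$. Its Hessian is $\nabla^2f(y+s)-\nabla^2f(x+s)-\nabla^3f(x+s)[v]$, which has norm at most $L_3\norm{v}^2/2$. A nonnegative function with $L'$-Lipschitz gradient satisfies $\norm{\nabla\phi}^2\le2L'\phi$. At $s=0$, this reads
\[
\norm{\nabla f(y)-\nabla f(x)-\nabla^2f(x)v}^2\le L_3\norm{v}^2B_f(y,x).
\]
Combine it with $\norm{\nabla f(y)-\nabla f(x)}^2\le2L_1B_f(y,x)$.
\end{proof}

\subsection{Proofs for the Two-Point Method}
\label{app:plain}

\begin{proof}[Proof of Lemma \ref{lm:moment}]
The bound on $f_\lambda-F_\lambda$, which is essentially in \cite{source}, follows from Lemma \ref{lm:taylor}$(a)$ and $\bE\norm{u}^4=dD$.

Let $\varphi(u)=(f(x+\lambda u)-f(x-\lambda u))/(2\lambda)$. Then $\bE\varphi=0$ and $\nabla\varphi(u)=\nabla\Phi_{\lambda u}(x)$. Gaussian integration by parts for the field $\varphi^2u$ gives
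\[
\bE[\varphi^2\norm{u}^2]=d\,\bE\varphi^2+2\,\bE[\varphi\ip{u}{\nabla\varphi}]\le d\,\bE\varphi^2+\tfrac12\bE[\varphi^2\norm{u}^2]+2\,\bE\norm{\nabla\varphi}^2.
\]
All terms are finite, as $\varphi$ and $\nabla\varphi$ grow polynomially. By Fact \ref{fct:poincare}, $\bE\norm{g_\lambda}^2\le2D\,\bE\norm{\nabla\varphi}^2$. The mean of $\nabla\varphi$ is $\nabla f_\lambda(x)$. By Lemma \ref{lm:taylor}$(c)$, its total variance is at most $\bE\norm{\nabla\varphi-\nabla f(x)}^2\le L_1L_3\lambda^4D^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
The function $f_\lambda$ is convex with $L_1$-Lipschitz gradient. Let $\varrho(x)$ be the squared distance from $x$ to $\{f_\lambda\le f_\lambda(z)\}$, and let $z_t$ be the projection of $x_t$ onto this set. Then $\ip{\nabla f_\lambda(x_t)}{x_t-z_t}\ge(f_\lambda(x_t)-f_\lambda(z))_+$. Write $g_t=g_\lambda(x_t,u_t)$. Conditionally on $x_t$,
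\begin{align*}
\bE\varrho(x_{t+1})&\le\bE\norm{x_{t+1}-z_t}^2\le\varrho(x_t)-2\eta(f_\lambda(x_t)-f_\lambda(z))_++\eta^2\bE\norm{g_t}^2,\\
\bE f_\lambda(x_{t+1})&\le f_\lambda(x_t)-\eta\norm{\nabla f_\lambda(x_t)}^2+\tfrac12L_1\eta^2\bE\norm{g_t}^2.
\end{align*}
Lemma \ref{lm:moment} and the bound on $\eta$ give $2\eta^2\bE\norm{g_t}^2\le(2\eta/L_1)\norm{\nabla f_\lambda(x_t)}^2+\eta L_3\lambda^4D^2/2$. Hence the nonnegative potential $\Psi=\varrho+(2/L_1)(f_\lambda-\inf f_\lambda)$ satisfies
\[
\bE\Psi(x_{t+1})\le\Psi(x_t)-2\eta(f_\lambda(x_t)-f_\lambda(z))_++\tfrac12\eta L_3\lambda^4D^2.
\]
Sum over $t$ and divide by $2\eta T$. Replacing $f_\lambda$ by $F_\lambda$ costs a further $L_3\lambda^4D^2/12$. For the last claim, use $\inf f_\lambda\ge f^*$ and $f_\lambda(x_0)-f^*\le L_1(R^2+\lambda^2d)/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:bisect}]
Write $a_j=f(x^j)-f^*\ge0$ and $b_j=h(x^j)-h^*\ge-L_1d$, so that $a_j+\lambda_j^2b_j/2\le\Delta$.

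First call the routine with $J$. As $\lambda_J^2L_1d/2\le\Delta$, we have $a_J\le2\Delta$. The observable threshold $c=f(x^J)+2\Delta$ thus satisfies $2\Delta\le c-f^*\le4\Delta$. Next call it with $0$. If $f(x^0)\le c$, return $x^0$, for which $b_0\le2\Delta/\bar\lambda^2\le\epsilon$.

Otherwise, $\lceil\log_2J\rceil$ bisection steps find $j$ with $f(x^j)>c\ge f(x^{j+1})$. Choose $p\in[0,1]$ with $pf(x^j)+(1-p)f(x^{j+1})=c$, and return $\hat x=px^j+(1-p)x^{j+1}$. By convexity, $f(\hat x)\le c$. For both $i=j$ and $i=j+1$, we have $\lambda_j^2b_i/2\le2\Delta-a_i$. Averaging gives $pb_j+(1-p)b_{j+1}\le0$. Since $F_{\bar\lambda}$ is within $\Delta/120$ of the convex function $f_{\bar\lambda}$,
\[
\tfrac12\bar\lambda^2(h(\hat x)-h^*)\le F_{\bar\lambda}(\hat x)-F_{\bar\lambda}(x^*)\le c-f^*+\Delta/60\le\tfrac92\Delta=\tfrac12\bar\lambda^2\epsilon.
\]
In both cases, the excess loss is at most $4\Delta\le\epsilon^2/(100L_3D^2)$.
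\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plain}]
For $\lambda\le\lambda_\epsilon$ we have $\lambda^2d\le R^2$, so Theorem \ref{thm:plain} gives
\begin{equation}
\label{eq:plain}
\bE\Big[\Big(f(x_\tau)-f^*+\frac{\lambda^2}{2}(h(x_\tau)-h^*)\Big)_+\Big]\le\frac{3DL_1R^2}{T}+\frac{L_3}{3}\lambda^4D^2.
\end{equation}
Let $E=\lambda_\epsilon^2\epsilon/2=\epsilon^2/(2L_3D^2)$. The two terms on the right are at most $E/3$ and $2E/3$. Part $(a)$ follows from $f\ge f^*$ and $h\ge0$.

For $(b)$, let $a(\lambda)=\bE[f(x_\tau)-f^*]$. The iterates are continuous in $\lambda$. As $\norm{g_\lambda(x,u)}\le L_1(\norm{x-x^*}+\lambda\norm{u})\norm{u}^2$, they are bounded by a polynomial in the $\norm{u_t}$, uniformly over $\lambda\le\lambda_\epsilon$. So $a$ is continuous by dominated convergence. Eq.~\eqref{eq:plain} shows that $\limsup_{\lambda\to0}a(\lambda)\le E/3$. If $a(\lambda_\epsilon)\le E$, take $\lambda_\epsilon$. Otherwise some $\lambda$ has $a(\lambda)=E$, and Eq.~\eqref{eq:plain} forces $\bE[h(x_\tau)-h^*]\le0$.

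For $(c)$, Eq.~\eqref{eq:plain} and Markov's inequality show that a call with index $j$ fails with conditional probability at most $3/(20k_\epsilon)+4^{-j}/15$. The indices are distinct, so the total is at most $3/20+4/45<1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}
\label{app:fast}

We use the units of Eq.~\eqref{eq:units}, in which $K$ has diameter one. Let $\cE(x)=\Phi(x)-\min_K\Phi$. Every stage has $\ell\ge r$, so Lemma \ref{lm:taylor}$(a)$ gives, at all points,
\begin{equation}
\label{eq:similar}
\norm{\nabla^2\Phi_s-\nabla^2f}\le\ell^2/2,\qquad\norm{\nabla^2\Phi_s-\nabla^2\Phi}\le\ell^2.
\end{equation}
The stages maintain the following property.

\begin{definition}
A point $w\in K$ is an \emph{$\ell$-anchor} if $\cE(w)\le\ell^4$ and there is $\bar w\in K$ such that
\[
\norm{w-\bar w}\le\ell,\qquad B_\Phi(y,\bar w)\le2\cE(y)+\ell^4\quad\text{for all }y\in K.
\]
\end{definition}

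The point $\bar w$ is used only in the analysis. Fix a stage, condition on its past, and assume that $w$ is an $\ell$-anchor. Let $e=\hat g-\nabla\Phi(w)$. We first show that this error hardly changes the objective.

\begin{lemma}
\label{lm:tilt}
With probability at least $1-1/M$, all $y\in K$ satisfy $\abs{\ip{e}{y-\bar w}}\le(\cE(y)+\ell^4)/200$.
\end{lemma}

\begin{proof}
Let $\bar e=\frac1m\sum_i\nabla\Phi_{s_i}(\bar w)-\nabla\Phi(\bar w)$, with the same shifts as in $\hat g$. By Eq.~\eqref{eq:similar}, $e-\bar e$ is an average of independent centered vectors of norm at most $\ell^3$. So $\bE\norm{e-\bar e}^2\le\ell^6/m$.

Let $\Sigma$ be the covariance of $\nabla\Phi_s(\bar w)$, and let $v=y-\bar w$, so that $\norm{v}\le1$. Averaging over $\pm s$ does not increase variance. Hence Fact \ref{fct:poincare} and Lemma \ref{lm:breg} give
\[
v^\top\Sigma v\le\Var\ip{\nabla f(\bar w+s)}{v}\le\frac{r^2}{d-1}\bE\norm{\nabla^2f(\bar w+s)v}^2\le\frac{(4L+2)\ell^2}{d-1}B_\Phi(y,\bar w).
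\]
Almost surely $\bar e$ lies in the range of $\Sigma$, and $\bE[\bar e^\top\Sigma^\dagger\bar e]\le d/m$ for the pseudoinverse $\Sigma^\dagger$. Put $Z^2=\frac{(4L+2)\ell^2}{d-1}\bar e^\top\Sigma^\dagger\bar e$, so that $\bE Z^2\le(8L+4)\ell^2/m$. By Cauchy--Schwarz and the anchor property, simultaneously for all $y\in K$,
\[
\abs{\ip{\bar e}{v}}\le Z\sqrt{2\cE(y)+\ell^4}\le Z\,(\cE(y)+\ell^4)/\ell^2.
\]
Thus $\abs{\ip{e}{v}}\le Y(\cE(y)+\ell^4)$ with $Y=Z/\ell^2+\norm{e-\bar e}/\ell^4$. We have $\bE Y^2\le16(1+L)/(m\ell^2)\le16/M^2$. Markov's inequality finishes the proof, since $M\ge16\cdot200^2$ for large $C$.
\end{proof}

Next we bound the noise that remains after the control variate is subtracted.

\begin{lemma}
\label{lm:noise}
Let $y\in K$ with $\cE(y)\le3M\ell^4$, and let $\norm{y'-y}\le\ell$. Put $A=\nabla^2f(y)+\ell^2\rI$ and $\norm{\cdot}_*=\norm{\cdot}_{A^{-1}}$. Then the centered vector
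\[
\xi_s=\nabla\Phi_s(y')-\nabla\Phi_s(w)-\nabla\Phi(y')+\nabla\Phi(w)
\]
satisfies $(\bE\norm{\xi_s}_*^2)^{1/2}\le60M\ell^2$.
\end{lemma}

\begin{proof}
Note that $\norm{\cdot}_*\le\norm{\cdot}/\ell$. Let $\zeta_s=\nabla\Phi_s(y)-\nabla\Phi_s(\bar w)$. By Lemma \ref{lm:taylor}$(b)$ and Eq.~\eqref{eq:similar}, $\nabla^2\Phi_s\preceq2A$ within distance $\ell$ of $y$. If $\norm{t}_A\le\ell^2$, then $\norm{t}\le\ell$, and convexity of $\Phi_s$ gives
\[
0\le B_{\Phi_s}(y-t,\bar w)\le B_{\Phi_s}(y,\bar w)-\ip{\zeta_s}{t}+\ell^4.
\]
Maximizing over $t$ yields $\ell^2\norm{\zeta_s}_*\le B_{\Phi_s}(y,\bar w)+\ell^4$. By the anchor property, $\bE\norm{\zeta_s}_*\le(6M+2)\ell^2$.

To pass to the second moment, let
\[
Q(s)=\nabla f(y)-\nabla f(\bar w)+\tfrac12\big(\nabla^3f(y)-\nabla^3f(\bar w)\big)[s,s].
\]
Lemma \ref{lm:taylor}$(a)$ gives $\norm{\zeta_s-Q(s)}_*\le\ell^2$. Lemma \ref{lm:hyper}, in the Euclidean norm $\norm{\cdot}_*$, then gives
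\[
(\bE\norm{\zeta_s}_*^2)^{1/2}\le9(6M+3)\ell^2+\ell^2.
\]
Centering does not increase this quantity. Finally, Eq.~\eqref{eq:similar} shows that $\xi_s$ differs from $\zeta_s-\bE\zeta_s$ by at most $\ell^2(\norm{y'-y}+\norm{w-\bar w})\le2\ell^3$ in the norm $\norm{\cdot}$. The total is at most $(54M+30)\ell^2\le60M\ell^2$.
\end{proof}

From now on, condition also on $\hat g$ and assume the event of Lemma \ref{lm:tilt}. Define the convex function $\tilde\Phi(y)=\cE(y)+\ip{e}{y-\bar w}$. It equals $\bE\hat\Phi$ up to an additive constant. On $K$,
\begin{equation}
\label{eq:tilt}
-\frac{\ell^4}{200}\le\tilde\Phi\le\frac{201}{200}\cE+\frac{\ell^4}{200},\qquad\cE\le2\tilde\Phi+\frac{\ell^4}{100}.
\end{equation}
Let $P_j=\tilde\Phi+\psi_j$, which is $\alpha_j$-strongly convex, and let $p_j=\argmin_KP_j$. In round $j$ we use the potential
\[
V(y,z)=P_j(y)-P_j(p_j)+\tfrac12\alpha_j\norm{z-p_j}^2,\qquad V_k=V(y_k,z_k)\ge0.
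\]
Put $y^+=(1-\theta)y_k+\theta z^+$. After the change of variables $y=(1-\theta)y_k+\theta z$, the subproblem reads
\begin{equation}
\label{eq:sub}
y^+=\argmin_{y\in\cY}\ \hat\Phi(y)+\chi(y),\qquad\cY=(1-\theta)y_k+\theta K_j.
\end{equation}
Here $\chi$ is a known quadratic with Hessian $\rho\rI$, where $\rho\ge\alpha_j/\theta^2\ge4\ell^2$. The set $\cY$ contains $y_k$, and its diameter is at most $2^{1-j}\theta\le\sqrt{\alpha_0}/\ell\le\ell$.

\begin{lemma}
\label{lm:solver}
Apart from the $\cO(md)$ function values spent once per stage on $\hat g$, a point $z_{k+1}\in K_j$ with $V_{k+1}\le V(y^+,z^+)+\theta\sigma_j/(2M)$ can be computed from $\tO(d(b+1+\sqrt L/\ell))$ function values.
\end{lemma}

\begin{proof}
On $K$ we have $\norm{\nabla\Phi_s}\le3L/2$, and so $\norm{\nabla\tilde\Phi}\le5L$. The Lipschitz constant of $V$ on $K\times K$ is therefore polynomial in $1+L$ and $1/\bar r$. It suffices to find a point of $\cY$ within a distance $\nu$ of $y^+$, where $1/\nu$ is polynomial in $M$, $1+L$, and $1/\bar r$.

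Assume first that gradients of $f$ are available. Consider the map
\[
y'\mapsto\argmin_{y\in\cY}\ f(y)+\chi(y)+\ip{\nabla\hat\Phi(y')-\nabla f(y')}{y}.
\]
The optimality condition of Eq.~\eqref{eq:sub} shows that $y^+$ is a fixed point. The map is a $1/8$-contraction, because $f+\chi$ is $4\ell^2$-strongly convex and $\nabla\hat\Phi-\nabla f$ is $(\ell^2/2)$-Lipschitz. Hence $\cO(\log(1/\nu))$ applications suffice, each computed to distance $\nu/2$. One application takes $\cO(b)$ gradients for the linear term. By Fact \ref{fct:agd}, it takes $\tO(1+\sqrt L/\ell)$ more for the minimization, whose initial gap is polynomially bounded. Projections need no function values.

This procedure is a composition of a predetermined number of projections, affine maps, and evaluations of $\nabla f$. All of them are Lipschitz with known constants. So there is a tolerance, known in advance, such that gradient errors below it move the output by at most $\nu$. This includes the errors in $\hat g$. Forward differences with step $t$ use $d+1$ function values and have error at most $Lt\sqrt d/2$. Choose $t$ to meet the tolerance, and start with $\nu/2$ in place of $\nu$.
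\end{proof}

\begin{lemma}
\label{lm:step}
If $p_j\in K_j$ and $\cE(y_k)\le3M\ell^4$, then $\bE V_{k+1}\le(1-\theta)V_k+\theta\sigma_j/M$, where the expectation is over the fresh batch.
\end{lemma}

\begin{proof}
The objective defining $z^+$ is $\alpha_j$-strongly convex. Compare $z^+$ with $p_j$ and use convexity of $\hat\Phi$:
\begin{multline*}
\hat\Phi(y^+)+\theta\psi_j(z^+)+\tfrac12\alpha_j\norm{z^+-p_j}^2\\
\le(1-\theta)\hat\Phi(y_k)+\theta\hat\Phi(p_j)+\theta\psi_j(p_j)+\tfrac12(1-\theta)\alpha_j\norm{z_k-p_j}^2.
\end{multline*}
Also, $\psi_j(y^+)\le(1-\theta)\psi_j(y_k)+\theta\psi_j(z^+)$. Let $H=\bE\hat\Phi-\hat\Phi$, which has mean zero at any point that does not depend on the batch. Taking expectations gives
\begin{equation}
\label{eq:step}
\bE V(y^+,z^+)\le(1-\theta)V_k+\bE H(y^+).
\end{equation}

Let $\bar y=\argmin_\cY(\tilde\Phi+\chi)$, which does not depend on the batch. Put $v=y^+-\bar y$ and $A=\nabla^2f(y_k)+\ell^2\rI$. On $\cY$, Lemma \ref{lm:taylor}$(b)$ and Eq.~\eqref{eq:similar} give $\nabla^2\hat\Phi\succeq\frac12\nabla^2f(y_k)-\ell^2\rI$. Hence $\nabla^2(\hat\Phi+\chi)\succeq A/2$ there. The optimality conditions for $y^+$ and $\bar y$ imply
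\[
\tfrac12\norm{v}_A^2\le\ip{\nabla(\hat\Phi+\chi)(y^+)-\nabla(\hat\Phi+\chi)(\bar y)}{v}\le\ip{\nabla H(\bar y)}{v}.
\]
So $\norm{v}_A\le2\norm{\nabla H(\bar y)}_*$. Since $\nabla^2H\preceq\ell^2\rI\preceq A$,
\[
H(y^+)-H(\bar y)\le\norm{\nabla H(\bar y)}_*\norm{v}_A+\tfrac12\norm{v}_A^2\le4\norm{\nabla H(\bar y)}_*^2.
\]
The vector $-\nabla H(\bar y)$ is an average of $b$ independent copies of $\xi_s$ from Lemma \ref{lm:noise}, with $y=y_k$ and $y'=\bar y$. Therefore $\bE H(y^+)\le14400M^2\ell^4/b\le\theta\sigma_j/(2M)$. Combine this with Eq.~\eqref{eq:step} and Lemma \ref{lm:solver}.
\end{proof}

\begin{lemma}
\label{lm:stage}
A stage that starts from an $\ell$-anchor returns an $(\ell/2)$-anchor with probability at least $1-(1+7n)/M$.
\end{lemma}

\begin{proof}
The event of Lemma \ref{lm:tilt} fails with probability at most $1/M$; assume that it holds. Call round $j$ successful if $P_j(c_{j+1})-P_j(p_j)\le\sigma_j$. By strong convexity, success implies $\norm{c_{j+1}-p_j}\le2^{-j-1}$. Suppose that all rounds before $j$ were successful.

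\emph{Start of round $j$.} We have $p_0\in K_0=K$. For $j\ge1$, the inequalities $P_j(p_j)\le P_j(p_{j-1})$ and $P_{j-1}(p_{j-1})\le P_{j-1}(p_j)$ give $\norm{p_j-c_j}\le\norm{p_{j-1}-c_j}\le2^{-j}$. So $p_j\in K_j$.

By Eq.~\eqref{eq:tilt}, $P_0(p_0)\le\ell^4/200+\alpha_0/2$. For $1\le i\le j$,
\[
P_i(p_i)\le P_i(c_i)=P_{i-1}(c_i)\le P_{i-1}(p_{i-1})+\sigma_{i-1}.
\]
Since $\sum_i\sigma_i\le\alpha_0/4$ and $\alpha_0\le\ell^4/200$, it follows that
\begin{equation}
\label{eq:level}
P_i(p_i)+\sigma_i\le\ell^4/100\qquad\text{for all }i\le j.
\end{equation}
Thus $P_j(c_j)\le\ell^4/100$ if $j\ge1$, while $P_0(c_0)=\tilde\Phi(w)\le1.01\ell^4$. In both cases $V_0\le2(P_j(c_j)-P_j(p_j))\le4\ell^4$.

\emph{Success of round $j$.} Let $\kappa$ be the first $k$ with $V_k>M\ell^4$, or $\infty$ if there is none. For $k<\kappa$, Eq.~\eqref{eq:level} gives $\tilde\Phi(y_k)\le P_j(y_k)\le(M+0.01)\ell^4$. Then $\cE(y_k)\le3M\ell^4$ by Eq.~\eqref{eq:tilt}, so Lemma \ref{lm:step} applies. We obtain
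\begin{align*}
\bE V_{\min\{N,\kappa\}}&\le4\ell^4+N\theta\sigma_j/M\le5\ell^4,\\
\bE[V_N\mathbf 1_{\{\kappa>N\}}]&\le4\ell^4e^{-M}+\sigma_j/M\le2\sigma_j/M.
\end{align*}
The last step uses $\ell^4/\sigma_j\le1600\,n2^n$, $n=\cO(\log(2+1/\bar r))$, and the choice of $M$. By Markov's inequality, $\bP(\kappa\le N)\le5/M$ and $\bP(\kappa>N,\,V_N>\sigma_j)\le2/M$. So the round fails with probability at most $7/M$.

\emph{The new anchor.} Suppose that all rounds succeed. Let $w'=c_n$ and $\bar w'=p_{n-1}$. Then $\norm{w'-\bar w'}\le2^{-n}\le\ell/2$. By Eqs.~\eqref{eq:level} and \eqref{eq:tilt}, $\cE(w')\le0.03\ell^4\le(\ell/2)^4$.

Since $c_{i+1}\in K_i$ and $\bar w'\in K_{n-1}$, we have $\norm{\bar w'-c_i}\le2^{1-i}$ for $i<n$. Hence $\norm{\nabla\psi_{n-1}(\bar w')}\le2n\alpha_0=\ell^4/100$. The optimality condition for $\bar w'$ then gives $-\ip{\nabla\tilde\Phi(\bar w')}{y-\bar w'}\le\ell^4/100$ for $y\in K$. As $\Phi$ and $\tilde\Phi$ differ by an affine function, Eq.~\eqref{eq:tilt} yields
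\[
B_\Phi(y,\bar w')\le\tilde\Phi(y)-\tilde\Phi(\bar w')+\frac{\ell^4}{100}\le2\cE(y)+\frac{\ell^4}{50}.
\]
So $w'$ is an $(\ell/2)$-anchor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
\emph{One run.} We have $\cE(0)\le\Phi(0)-f^*\le L$, and $B_\Phi(y,0)\le L$ on $K$. Since $(2^S\bar r)^4\ge L$, the origin is a $2^S\bar r$-anchor. Both $S$ and $n$ are $\cO(\log(2+L+1/\bar r))$. By Lemma \ref{lm:stage} and the choice of $M$, the output is an $\bar r$-anchor with probability at least $1/2$.

In the original units, this gives $\Phi(w)-\Phi(x^*)\le L_3\bar\lambda^4d^2$. Lemma \ref{lm:taylor}$(a)$ gives $\abs{\Phi-F_\lambda}\le L_3\bar\lambda^4d^2/24$, because $\bE[ss^\top]=\lambda^2\rI$ in these units.

\emph{Cost of one run.} In every round, $\theta^{-2}\le1+800\,n2^{-j}/\ell^2$ and $2^j\le2+2/\ell$. Hence $N=\tO(1+1/\ell)$ and $Nb=\tO(2^j/\theta^2)=\tO(1+1/\ell^2)$. Add the cost of $\hat g$ and use Lemma \ref{lm:solver} with $\ell\ge\bar r$. The number of function values is
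\[
\tO\Big(\frac{d(1+L)}{\bar r^2}\Big)=\tO\Big((L_1+L_3R^2)\frac{d^2}{\epsilon}\Big).
\]
All loop lengths are fixed in advance, so this also holds for runs that fail.

\emph{Amplification.} In the original units, with the standard basis $e_1,\dots,e_d$, let
\begin{equation}
\label{eq:G}
G_\lambda(x)=\frac1d\sum_{i=1}^d\Phi_{\lambda\sqrt d\,e_i}(x).
\end{equation}
This convex function costs $2d$ values of $f$, and it is also within $L_3\bar\lambda^4d^2/24$ of $F_\lambda$. Make $\lceil\log_2(k_\epsilon/\beta)\rceil$ independent runs and keep the output with the smallest $G_\lambda$. With probability at least $1-\beta/k_\epsilon$, this point $w$ satisfies
\[
F_\lambda(w)-F_\lambda(x^*)\le\big(1+\tfrac4{24}\big)L_3\bar\lambda^4d^2\le\Delta.
\]
This provides the routine in Lemma \ref{lm:bisect}. A union bound over its $k_\epsilon$ calls completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
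\label{app:lower}

Let $n=\lfloor d/2\rfloor$ and $x=(y,z)\in\bR^n\times\bR^n$. If $d$ is odd, the functions below ignore the remaining coordinate. Fix a smooth convex function $\gamma:\bR\to\bR$ with $\gamma=0$ on $(-\infty,1]$ and $\gamma'=1$ on $[4,\infty)$. Fix a smooth cutoff $\omega$ with $\omega=1$ on $(-\infty,4]$ and $\omega=0$ on $[9,\infty)$. For $W\in\bR^{n\times n\times n}$ and $a>0$, define
\[
f_W(x)=\tfrac12\norm{z}^2+\gamma(\norm{x}^2)+a\,\omega(\norm{x}^2)\Big(\tfrac12\norm{y}^2\norm{z}^2+W[y,z,z]\Big).
\]
Let $\pi(W)\in\bR^n$ be the normalized partial trace, $\pi(W)_i=\frac1n\sum_jW_{ijj}$.

\begin{lemma}
\label{lm:instance}
There are absolute constants $a,C_0>0$ such that, whenever $\norm{W}\le1$, the function $f_W$ belongs to the class in Theorem \ref{thm:lower} and
\[
h(x)-h^*\ge\min\{2n,\ an\norm{y+\pi(W)}^2\}.
\]
\end{lemma}

\begin{proof}
On $\norm{x}\le3$, the polynomials $\norm{x}^2$, $\norm{y}^2\norm{z}^2$, and $W[y,z,z]$ have all directional derivatives bounded by absolute constants. So the derivatives of orders two and four of the last term of $f_W$ are $\cO(a)$, and those of the other terms are $\cO(1)$. Choose $a\le1/40$ so small that the last term has Hessian norm at most one.

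For $\norm{x}\ge2$, the Hessian of $\gamma(\norm{x}^2)$ is $2\rI$. Hence $\nabla^2f_W\succeq0$ and $h\ge3n$ there. For $\norm{x}\le2$, we have $\omega=1$, and $\gamma(\norm{x}^2)$ is convex. The second derivative of $f_W$ in a direction $(p,q)$ is at least
\begin{multline*}
\norm{q}^2+a\norm{p}^2\norm{z}^2+4a\ip{y}{p}\ip{z}{q}+2a\big(W[y,q,q]+W[p,q,z]+W[p,z,q]\big)\\
\ge(1-4a)\norm{q}^2+a\norm{p}^2\norm{z}^2-12a\norm{p}\norm{z}\norm{q}.
\end{multline*}
This is nonnegative because $36a\le1-4a$. So $f_W$ is convex. In the same region,
\[
h(x)\ge n+an\norm{y}^2+2an\ip{\pi(W)}{y},
\]
with equality if $z=0$ and $\norm{y}\le1$. Such points are stationary and thus minimize $f_W$. As $\norm{\pi(W)}\le\norm{W}\le1$, the point $(-\pi(W),0)$ is a flat minimum, with $h^*=n-an\norm{\pi(W)}^2$. Completing the square gives the claim.
\end{proof}

Let $X=G+\mu\,v\otimes\rI_n$, where $G\in\bR^{n\times n\times n}$ and $v\in\bR^n$ have independent standard Gaussian entries.

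\begin{lemma}
\label{lm:ptrace}
Let $n/4\le k\le n^2/16$ and $\mu^2=n/(4k)$. Any estimate $\hat\pi$ computed from $k$ adaptive measurements $X[y_t,z_t,z_t]$ satisfies
\[
\bP\Big(\norm{\hat\pi-\pi(X)}^2\le\frac{n^2}{1600k}\Big)<0.17.
\]
\end{lemma}

\begin{proof}
Fix the internal randomness of the algorithm. Each query is a function of the earlier answers. By induction, the law of $X$ given the transcript is the Gaussian law obtained by treating the realized queries as fixed. Let $\Sigma$ be the conditional covariance of $\pi(X)$. For fixed queries, $\tr\Sigma$ is the mean squared error of the conditional mean, which is linear in the answers. Thus there is a map $\cL X=\sum_{t=1}^kX[y_t,z_t,z_t]\,w_t$, with $w_t\in\bR^n$, such that
\[
\tr\Sigma=\norm{\cL-\pi}_F^2+\mu^2\norm{\cL U-\rI_n}_F^2.
\]
Here $Uv=v\otimes\rI_n$, and we used $\pi U=\rI_n$.

Rearrange the entries of $\cL$ into the $n^2\times n^2$ matrix $\cM_{(i,j),(i',j')}=\cL_{i,(i',j,j')}$. Then
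\[
\cM=\sum_{t=1}^k(w_t\otimes z_t)(y_t\otimes z_t)^\top
\]
has rank at most $k$, and $\tr\cM=\tr(\cL U)$. The same rearrangement turns $\pi$ into $\rI_{n^2}/n$, which has Frobenius norm one.

If $\tr\cM\le n/2$, then $\norm{\cL U-\rI_n}_F^2\ge(n-\tr\cM)^2/n\ge n/4$. Otherwise $\norm{\cM}_F\ge\tr\cM/\sqrt k\ge n/(2\sqrt k)$, and so $\norm{\cL-\pi}_F\ge n/(2\sqrt k)-1\ge n/(4\sqrt k)$. In both cases $\tr\Sigma\ge n^2/(16k)$.

A Gaussian vector $Z$ with covariance $\Sigma$ and any mean satisfies
\[
\bE e^{-t\norm{Z}^2}\le\det(\rI+2t\Sigma)^{-1/2}\le(1+2t\tr\Sigma)^{-1/2}.
\]
With $t=50/\tr\Sigma$, Markov's inequality gives $\bP(\norm{Z}^2\le\tr\Sigma/100)\le\sqrt e/10<0.17$. Apply this to $Z=\pi(X)-\hat\pi$, conditionally on the transcript.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k=\lfloor an^2/(1600^2\max\{1,\epsilon\})\rfloor$. For small $c_0$ and large $C_0$, we have $n/4\le k\le n^2/16$, $k\ge c_0d^2/\max\{1,\epsilon\}$, and $\epsilon<2n$. Take $X$ as in Lemma \ref{lm:ptrace}, so that $\mu\le1$, and let $W=X/(40\sqrt n)$.

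We have $\bE\norm{G}\le3\sqrt n$. This follows from the Sudakov--Fernique comparison of $G[p_1,p_2,p_3]$ with $\sum_i\ip{g_i}{p_i}$, for unit vectors $p_i$ and independent standard Gaussian vectors $g_i$. The comparison applies since $1-t_1t_2t_3\le\sum_i(1-t_i)$ on $[-1,1]^3$. Also $\norm{v\otimes\rI_n}=\norm{v}$. Hence $\bE\norm{X}\le4\sqrt n$, and $\norm{W}\le1$ with probability at least $0.9$.

Suppose that an algorithm as in the theorem uses at most $k$ function values. Run it on $f_W$, stopping it after $k$ queries if $\norm{W}>1$. Each value $f_W(y,z)$ is determined by the single measurement $X[y,z,z]$. With probability at least $0.45$, we have $\norm{W}\le1$ and the output $(\hat y,\hat z)$ has excess trace at most $\epsilon$. On this event, Lemma \ref{lm:instance} shows that $\hat\pi=-40\sqrt n\,\hat y$ satisfies
\[
\norm{\hat\pi-\pi(X)}^2=1600\,n\norm{\hat y+\pi(W)}^2\le\frac{1600\,\epsilon}{a}\le\frac{n^2}{1600k}.
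\]
This contradicts Lemma \ref{lm:ptrace}.
\end{proof}

\end{document}
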